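\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,dsfont,natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Eb}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\MSPE}{\mathrm{MSPE}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Exact minimax risk and efficient recursive estimation in nonparametric regression with Gaussian functional covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine the exact asymptotic value of the minimax prediction error in nonparametric regression on a Gaussian curve with regularly varying covariance eigenvalues. The results cover Lipschitz operators with a real response and H\"older operators of any order $\beta\le1$ with a functional response. For a Brownian covariate and $1$-Lipschitz operators, the two risks are equivalent to $1.2046\ldots/(\ln n)^3$ and $\pi^2/(2\ln n)^2$. These values are attained by an explicit recursive kernel estimator, so that recursivity costs nothing, even in the constant. They remain attainable when the covariance is unknown. For a real response, the usual kernel estimators have asymptotic efficiency zero.
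\end{abstract}

\noindent{\it Keywords:} Functional data, recursive kernel estimators, exact minimax constant, semi-norm, Gaussian process.\\
\noindent{\it MSC:} 62G08, 62C20, 62R10.

\section{Introduction}
Many prediction problems have a curve as explanatory variable: an annual temperature profile, a day of pollution measurements, a spectrum. Nonparametric methods treat them through the model
\begin{equation}\label{model}
Y=r(\X)+\varepsilon,
\end{equation}
where $\X$ lies in a function space $\cal E$ and only the regularity of the operator $r$ is specified. The standard estimator, developed in the monograph of \citet{FV}, averages the responses of the curves that are close to a given curve $\chi$ for some semi-norm. \citet{FMV} computed its asymptotic bias and variance. \citet{ACT} did the same for the recursive family
\begin{equation}\label{ACT}
r_n^{[\ell]}(\chi)=\frac{\sum_{i=1}^nY_i\,p_\chi(h_i)^{-\ell}K(\|\chi-\X_i\|/h_i)}{\sum_{i=1}^np_\chi(h_i)^{-\ell}K(\|\chi-\X_i\|/h_i)},\qquad p_\chi(h)=\Pb(\|\X-\chi\|\le h),
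\end{equation}
where $K\geq0$ is a kernel and $(h_i)$ is a sequence of bandwidths. Their experiments, on Brownian curves and on real data, compare mean square prediction errors. The recursive estimator is much faster but somewhat less accurate, and the error depends on the semi-norm. This raises three questions. How small can the prediction error be? Which semi-norm and which kernel reach this limit? Must a recursive estimator stay above it?

Rates of convergence cannot settle the last question, since in finite dimension the usual recursive kernel estimators lose only a constant factor (see \citet{HP} for densities). What is needed is an exact equivalent of the minimax risk. For a real covariate, such equivalents were found by \citet{Pinsker} for Sobolev classes with quadratic loss and by \citet{Kor} for H\"older classes with uniform loss.

For a functional covariate, the available results concern orders of magnitude. Logarithmic lower bounds were proved by \citet{Mas} and \citet{CR} at a fixed curve, and by \citet{Meister} for the integrated error over classes of designs. For a fixed Gaussian design, \citet{AGM} approximate Lipschitz operators by Hermite polynomials through an embedding in a Gaussian Sobolev space, and \citet{Lan} bounds their metric entropy from below. For eigenvalues $j^{-\alpha}$ and Hilbert-valued responses, \citet{AMP} bound the squared minimax error by a multiple of $(\ln n/\ln\ln n)^{1-\alpha}$ and conjecture the order $(\ln n)^{-\alpha}$. Sharp rates under product designs are the subject of a recent preprint of \citet{Liu}, and we claim no novelty for the orders of magnitude below. Exact constants are known for the quantization of Gaussian processes \citep{LP}. To our knowledge, none is known for the minimax prediction error over a Lipschitz or H\"older class of operators.

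This paper computes that constant and answers the three questions. The efficient estimator is a recursive projection on the leading eigenfunctions of a Gaussian kernel built on an explicit semi-norm. The proof has two main ingredients. The first is that one may add to the Ornstein--Uhlenbeck operator a quadratic potential which is small on typical curves. This leaves the approximation bound for H\"older operators asymptotically unchanged, but reduces the number of eigenfunctions needed from $N$ to a fractional power of $N$. The second is that a smooth Gaussian field in high dimension agrees, on most of the space, with a function whose Lipschitz constant is only the \emph{typical} length of its gradient. The two resulting bounds coincide.

Section 2 defines the estimator and states the results. Section 3 discusses the Brownian case and the choice of the parameters. Section 4 contains the proofs.

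\section{Functional regression estimation}
\subsection{Notations and assumptions}
Let $({\cal E},\|\cdot\|)$ and $(\Y,|\cdot|)$ be real separable Hilbert spaces. Let $(\X_i,Y_i)_{i\le n}$ be independent copies of a pair $(\X,Y)\in{\cal E}\times\Y$ satisfying \eqref{model}. We work under the following assumptions.
\begin{description}
\item[H1] $\X$ is centered and Gaussian. Its covariance operator $\Gamma$ has nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$, with orthonormal eigenvectors $e_j$. The function $\lambda(x):=\lambda_{\lceil x\rceil}$ is regularly varying with index $-\alpha<-1$, that is, $\lambda(cx)/\lambda(x)\to c^{-\alpha}$ as $x\to\infty$ for each $c>0$.
\item[H2] The error $\varepsilon$ has a fixed law, is independent of $\X$, and satisfies $\Eb\varepsilon=0$ and $\sigma^2:=\Eb|\varepsilon|^2<\infty$. The value $\sigma=0$ is allowed.
\item[H3] For fixed $B,L>0$ and $\beta\in(0,1]$, the operator $r$ belongs to
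$$\Hc_\beta(\Y):=\{r:{\cal E}\to\Y:\ |r(\chi)|\le B,\ |r(\chi)-r(\chi')|\le L\|\chi-\chi'\|^\beta\ \text{ for all }\chi,\chi'\}.$$
\end{description}
Assumption {\bf H1} holds with $\alpha=2$ for the Brownian motion, bridge and sheet, and with $\alpha=2H+1$ for the fractional Brownian motion of index $H$ \citep[see][]{LP}. Our upper bounds use {\bf H2} only through $\Eb(\varepsilon|\X)=0$ and $\Eb(|\varepsilon|^2|\X)\le\sigma^2$. With $\X$ independent of the sample, set
$$\MSPE(\widehat r,r):=\Eb|\widehat r(\X)-r(\X)|^2,\qquad R_n(\Hc):=\inf_{\widehat r}\sup_{r\in\Hc}\MSPE(\widehat r,r).$$
The infimum is over all estimators, which may use $\Gamma$, $B$, $L$, $\beta$ and the law of $\varepsilon$. We consider two cases:
$$\text{(R)}\quad \Y=\R,\ \beta=1;\qquad\qquad\text{(F)}\quad\dim\Y=\infty,\ 0<\beta\le1.$$

To define the kernel, let for $b>0$
$$\kappa(b)=\frac1{e^b-1},\qquad u(b)=\kappa(1+\kappa)=\frac1{4\sinh^2(b/2)},$$
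$$\theta(b)=\frac b{1+2\kappa}=b\tanh\frac b2,\qquad g(b)=b\kappa-\ln(1-e^{-b}).$$
The geometric law of ratio $e^{-b}$ on ${\mathbb N}=\{0,1,\dots\}$ has mean $\kappa$, variance $u$ and entropy $g$. A \emph{profile} is a vector $(b_1,\dots,b_D)$ of positive numbers. We write $\kappa_j=\kappa(b_j)$, $u_j=u(b_j)$, $\theta_j=\theta(b_j)$ and
$$S=\sum_{j=1}^Dg(b_j),\qquad U=\sum_{j=1}^D\theta_ju_j.$$
Let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials of ${\cal N}(0,1)$. For $k\in{\mathbb N}^D$ and $z\in\R^D$, put
$$\mu_k=\prod_{j=1}^D(1-e^{-b_j})e^{-b_jk_j},\qquad
\phi_k(z)=\prod_{j=1}^D(1+2\kappa_j)^{1/4}e^{-\kappa_jz_j^2/2}H_{k_j}\big(\sqrt{1+2\kappa_j}\,z_j\big).$$
The $\mu_k$ sum to one, and
\begin{equation}\label{logmu}
-\ln\mu_k=S+\sum_jb_j(k_j-\kappa_j).
\end{equation}
In particular $\Lambda:=\{k:\mu_k\ge e^{-S}\}$ has at most $e^S$ elements.

The profile used at step $n\ge3$ is chosen as follows. Let $w=\theta$ in case (R) and $w=1/u$ in case (F); both are increasing bijections of $(0,\infty)$. Let $D=D_n=\lceil\exp\{(\ln\ln n)^2\}\rceil$, and let $t_n$ be the unique solution of
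\begin{equation}\label{tn}
\sum_{j=1}^{D}g\big(w^{-1}(t_n/\lambda_j)\big)=\ln n-\sqrt{\ln n}.
\end{equation}
Take for $b_j$ the number $w^{-1}(t_n/\lambda_j)$ rounded up to a multiple of $1/D$. Since $g$ decreases, $\#\Lambda\le ne^{-\sqrt{\ln n}}$. With the scores $\xi(\chi)=(\langle\chi,e_j\rangle/\sqrt{\lambda_j})_{j\le D}$, define
$$K_n(\chi,\chi')=\sum_{k\in\Lambda}\phi_k(\xi(\chi))\,\phi_k(\xi(\chi')),$$
and $K_1=K_2=0$. The estimator has the recursive form of \citet{WW}:
\begin{equation}\label{est}
r_n^*(\chi):=\frac1n\sum_{i=1}^nY_iK_i(\chi,\X_i)=\Big(1-\frac1n\Big)r^*_{n-1}(\chi)+\frac1nY_nK_n(\chi,\X_n).
\end{equation}
It does not depend on $B$, $L$, $\beta$, $\sigma$ or the final sample size.

\subsection{Main results}
The constants are
$$I_\alpha=\int_0^\infty\frac{b\,\{b\tanh(b/2)\}^{1/\alpha}}{4\sinh^2(b/2)}\,db,\qquad
J_\alpha=\int_0^\infty\frac{b\,db}{\{2\sinh(b/2)\}^{2-2/\alpha}},\qquad
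c_\beta=\inf_{s>0}\frac{(2s)^\beta}{2(1-e^{-s})}.$$
Note that $c_1=1$. We begin with a real response.

\begin{thm}\label{thR}
Under {\bf H1}--{\bf H3}, in case (R),
$$R_n(\Hc_1(\R))\sim\sup_{r\in\Hc_1(\R)}\MSPE(r_n^*,r)\sim(\alpha+1)\,I_\alpha^\alpha\,L^2\,\frac{\lambda(\ln n)}{\ln n}.$$
\end{thm}

When a whole curve is predicted, as in the El Ni\~no study of \citet{ACT}, the answer is different. It can then be given for every H\"older exponent.

\begin{thm}\label{thF}
Under {\bf H1}--{\bf H3}, in case (F),
$$R_n(\Hc_\beta(\Y))\sim\sup_{r\in\Hc_\beta(\Y)}\MSPE(r_n^*,r)\sim c_\beta\,L^2\,\{J_\alpha^\alpha\,\lambda(\ln n)\}^\beta.$$
\end{thm}

We denote by $v_n$ the right-hand side in Theorem \ref{thR} or \ref{thF}, according to the case. It does not involve $\sigma$. Thus, to first order, a recursive estimator fed with noisy data is as accurate as the best estimator that stores a noise-free sample.

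The covariance can be estimated at no cost. Let $m_n=\lceil e^{\sqrt{\ln n}}\rceil$. For $n$ large, build $\widehat K_n$ like $K_n$, using the eigenelements $(\widehat\lambda_j,\widehat e_j)$ of $\widehat\Gamma=m_n^{-1}\sum_{i\le m_n}\X_i\otimes\X_i$. Let $\widetilde r_n(\chi)$ be the projection on the ball $\{y:|y|\le\ln n\}$ of
\begin{equation}\label{plug}
\frac1{n-m_n}\sum_{i=m_n+1}^nY_i\,\widehat K_n(\chi,\X_i)\,\mathds 1\Big\{\widehat K_n(\X_i,\X_i)\le ne^{-\frac12\sqrt{\ln n}}\Big\}.
\end{equation}
For a given horizon $n$, this is a running mean computed after a pilot sample of size $n^{o(1)}$. It involves no unknown quantity.

\begin{thm}\label{thU}
Under {\bf H1}--{\bf H3}, in both cases, $\sup_{r\in\Hc_\beta(\Y)}\MSPE(\widetilde r_n,r)\sim v_n$.
\end{thm}

The proof of Theorem \ref{thR} also gives the exact size of the Lipschitz class. Let $d_n$ be its Kolmogorov width in $L^2(\Pb_\X)$, that is, the smallest worst-case distance to a subspace of dimension $n$. Let $\epsilon_n$ be the infimum of the radii for which it can be covered by $2^n$ balls of $L^2(\Pb_\X)$.

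\begin{coro}\label{width}
Under {\bf H1}, for the class $\Hc_1(\R)$, we have $d_n^2\sim\epsilon_n^2\sim v_n$.
\end{coro}

We do not know the exact constant for a real response with $\beta<1$, nor for non-Gaussian covariates.

\section{The Brownian example and the choice of the parameters}
Let $\X$ be a standard Brownian motion in $L^2[0,1]$, so that $\lambda_j\sim(\pi j)^{-2}$. We have $J_2=\pi^2/2$, and numerical integration gives $I_2\approx1.9908$. For $L=1$ and $\dim\Y=\infty$, the theorems read
$$(\ln n)^3R_n(\Hc_1(\R))\to\frac{3I_2^2}{\pi^2}\approx1.205,\qquad(\ln n)^2R_n(\Hc_1(\Y))\to\frac{\pi^2}4.$$
The embedding in the Gaussian Sobolev space does not give the right value. It bounds $d_n^2$ by the inverse of the $(n+1)$th smallest of the sums $\sum_jk_j/\lambda_j$. By the estimate of \citet{HR} for partitions into squares, this bound is equivalent to $27\zeta(3/2)^2/\{16\pi(\ln n)^3\}\approx3.67/(\ln n)^3$, about three times too large.

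These are limits in $\ln n$. We make no claim about moderate sample sizes.

\subsection{Choice of the semi-norm and of the bandwidth}
The $\phi_k$ and $\mu_k$ are the eigenfunctions and eigenvalues of a Gaussian kernel (Lemma \ref{ident} below). Up to the rounding of the profile, this kernel is $\exp\{-\|\chi-\chi'\|_*^2/(2h_n^2)\}$, where in case (R)
$$\|\chi\|_*^2=\sum_{j\le D}\frac{b_j}{\sinh b_j}\langle\chi,e_j\rangle^2,\qquad b_j\tanh\frac{b_j}2=\frac{t_n}{\lambda_j},\qquad h_n^2=2t_n.$$
This is a principal component semi-norm whose weights decrease smoothly from one to zero over a number of components of order $\ln n$. In case (F), all the weights equal one and $h_n^2=t_n$. For Brownian curves, $h_n\ln n$ tends to $\sqrt2I_2/\pi\approx0.896$ in case (R) and to $\pi/2$ in case (F).

\subsection{Choice of the kernel}
The kernel $K_n$ takes negative values. For a real response, ordinary local averaging cannot be efficient.

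\begin{prop}\label{pos}
Assume {\bf H1}--{\bf H2}. There is $c>0$ such that, for $n$ large, the following holds. If $\widehat r(\chi)=\sum_{i\le n}W_iY_i$, where the $W_i\ge0$ are functions of $(\chi,\X_1,\dots,\X_n)$ with $\sum_iW_i\le1$, then
$$\sup_{r\in\Hc_1(\R)}\MSPE(\widehat r,r)\ge c\,\lambda(\ln n).$$
\end{prop}

Hence \eqref{ACT} and its non-recursive version have efficiency $O(1/\ln n)$, for every $\ell$ and for all bandwidths and semi-norms chosen without the responses.

\subsection{Computational time}
For a given $\chi$, the recursion \eqref{est} carries a single element of $\Y$ from one step to the next. Although $\Lambda$ is large, $K_n$ is cheap to evaluate. The $Db_j$ are positive integers. By \eqref{logmu}, $K_n(\chi,\chi')$ is therefore the sum of the coefficients of degree at most $D\sum_jb_j\kappa_j\le D\ln n$ of the formal series
$$\sum_k\phi_k(\xi(\chi))\,\phi_k(\xi(\chi'))\,y^{\sum_jDb_jk_j}.$$
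This series is a product of $D$ series, one for each coordinate. Given the scores and the profile, an update thus takes $O(D^3\ln^2n)=n^{o(1)}$ arithmetic operations.

\section{Proofs}
We write $\gamma$ for the standard Gaussian law on $\R^D$, and $\|\cdot\|_2$ for the norm of $L^2(\gamma)$ or $L^2(\Pb_\X)$. The orthogonal projection on the span of $(\phi_k)_{k\in\Lambda}$ is $\Pi$. Operators act coordinatewise on $\Y$-valued functions. We set $M_\alpha=I_\alpha$ in case (R) and $M_\alpha=J_\alpha$ in case (F).

A sequence is called \emph{negligible} if it is $O((\ln n)^{-p})$ for every $p$. For instance, $\sum_{j>D_n}\lambda_j$ is negligible. Since $v_n\ge(\ln n)^{-\alpha-2}$ for $n$ large, negligible sequences are $o(v_n)$. We use the elementary relations
\begin{equation}\label{elem}
\theta u=\frac b{2\sinh b}\le\frac12,\qquad\theta u\le b\kappa\le2\theta u,\qquad g'=-bu=\theta u'.
\end{equation}

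\subsection{Proof of the upper bounds in Theorems \ref{thR} and \ref{thF}}
The proof rests on four lemmas. For a given profile, put
$${\cal L}=\sum_j\theta_j(-\partial_j^2+z_j\partial_j),\qquad V(z)=\sum_j\theta_ju_j(z_j^2-1),\qquad a_k=U+\sum_jb_j(k_j-\kappa_j).$$
By \eqref{logmu}, $\Lambda=\{k:a_k\le U\}$. Parts (i) and (ii) of the first lemma are classical facts on the harmonic oscillator; for (i), see also \citet{Zhu}.

\begin{lem}\label{ident}
For every profile:
\begin{description}
\item[(i)] $(\phi_k)$ is an orthonormal basis of $L^2(\gamma)$, and
$$\sum_k\mu_k\phi_k(z)\phi_k(z')=\exp\Big\{-\frac12\sum_ju_j(z_j-z_j')^2\Big\};$$
\item[(ii)] $({\cal L}+V)\phi_k=a_k\phi_k$;
\item[(iii)] for $|\tau|\le1/4$, both $\sum_k\langle1,\phi_k\rangle^2e^{\tau a_k}$ and $\int e^{\tau V}d\gamma$ are at most $e^{2\tau^2U}$.
\end{description}
\end{lem}

\begin{lem}\label{prof}
Let $x_0>0$ and $t\sim\lambda(x_0\ln n)$. Consider profiles of length $D_n$ such that
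\begin{equation}\label{level}
\max_{j\le D_n}|w(b_j)\lambda_j/t-1|\to0.
\end{equation}
Then $S\sim x_0M_\alpha\ln n$, $U\asymp\ln n$ and $\sum_jb_j^2u_j=O(\ln n)$. In case (R), $U\sim S/(\alpha+1)$.

The profile of $K_n$ satisfies these conditions with $x_0=1/M_\alpha$ and $t=t_n\sim M_\alpha^\alpha\lambda(\ln n)$. This remains true if it is built from numbers $\widehat\lambda_j$ with $\max_{j\le D_n}|\widehat\lambda_j/\lambda_j-1|\to0$.
\end{lem}

Let $(Z_\tau)_{\tau\ge0}$ be the stationary Ornstein--Uhlenbeck process with generator $-{\cal L}$. Its coordinates are independent centered Gaussian processes with covariances $e^{-\theta_j|\tau-\tau'|}$. The next lemma is the key step. It shows that $\Pi$, which is a spectral projection of ${\cal L}+V$, obeys asymptotically the same error bound as the corresponding projection of $\cal L$.

\begin{lem}\label{key}
Let $s,\delta>0$ and let $m\ge1$ be an integer. There is $C=C(s,\delta,m)$ such that, for every profile with $U\ge C$ and every measurable $F:\R^D\to\Y$ with $|F|\le B$,
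$$\|F-\Pi F\|_2\le\Big\{\frac{1+\delta}{2(1-e^{-s})}\Big\}^{1/2}\Delta_2+CU^{-1/2}\Delta_4+CBU^{-m/2},$$
where $\Delta_p=\{\Eb|F(Z_{s/U})-F(Z_0)|^p\}^{1/p}$.
\end{lem}

\begin{lem}\label{bias}
Take the profile of $K_n$ and set $F(z)=r(\sum_{j\le D}\sqrt{\lambda_j}z_je_j)$. Then
$$\sup_{r\in\Hc_\beta(\Y)}\|F-\Pi F\|_2^2\le v_n[1+o(1)].$$
The same holds if the profile and $F$ are built from orthonormal vectors $\widehat e_j$ and numbers $\widehat\lambda_j$ as in Lemma \ref{prof}.
\end{lem}

Let $\Pi_i$ be the orthogonal projection of $L^2(\Pb_\X)$ with kernel $K_i$. The quantity $\Eb|r(\X)-F(\xi(\X))|^2\le L^2(\sum_{j>D}\lambda_j)^\beta$ is negligible, so Lemma \ref{bias} gives
\begin{equation}\label{approx}
\sup_r\|r-\Pi_nr\|_2^2\le v_n[1+o(1)].
\end{equation}
The terms $Y_iK_i(\cdot,\X_i)$ are independent, with means $\Pi_ir$. Moreover, for $i\le n$,
$$\Eb\|Y_iK_i(\cdot,\X_i)\|_2^2=\Eb\{|Y|^2K_i(\X,\X)\}\le(B^2+\sigma^2)\,ne^{-\sqrt{\ln n}}.$$
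It follows that
$$\MSPE(r^*_n,r)\le\Big(\frac1n\sum_{i=1}^n\|r-\Pi_ir\|_2\Big)^2+(B^2+\sigma^2)e^{-\sqrt{\ln n}}.$$
The indices $i\le ne^{-\sqrt{\ln n}}$ contribute at most $Be^{-\sqrt{\ln n}}$ to the average. For the others, $\ln i\sim\ln n$ and hence $v_i\sim v_n$, uniformly. Thus \eqref{approx} yields $\sup_r\MSPE(r_n^*,r)\le v_n[1+o(1)]$.\hfill$\square$

\subsubsection{Proof of Lemma \ref{ident}}
All the statements tensorize, so we take $D=1$. Put $\rho=e^{-b}$ and $c=1+2\kappa=(1+\rho)/(1-\rho)$.

(i) The map $f\mapsto c^{1/4}e^{-\kappa z^2/2}f(\sqrt cz)$ is unitary on $L^2(\gamma)$, which proves the first claim. Mehler's formula states that
$$\sum_k\rho^kH_k(x)H_k(x')=(1-\rho^2)^{-1/2}\exp\Big\{\frac{2\rho xx'-\rho^2(x^2+x'^2)}{2(1-\rho^2)}\Big\}.$$
We have $c/(1-\rho^2)=(1-\rho)^{-2}$, $\rho/(1-\rho)^2=u$ and $\rho/(1-\rho)=\kappa$. The sum in (i) is therefore $\exp\{uzz'-(\kappa^2+\kappa)(z^2+z'^2)/2\}$, as claimed.

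(ii) For smooth $f$, differentiation gives
$$(-\partial^2+z\partial)(e^{-\kappa z^2/2}f)=e^{-\kappa z^2/2}\{-f''+czf'+(\kappa-uz^2)f\}.$$
For $f(z)=H_k(\sqrt cz)$ we have $-f''+czf'=ckf$. The eigenvalue of ${\cal L}+V$ is thus $\theta(ck+\kappa-u)=bk-\theta\kappa^2=a_k$.

(iii) We have $\langle1,\phi_k\rangle=(1-\rho^2)^{1/4}\Eb H_k(N)$ with $N\sim{\cal N}(0,1+\rho)$. The generating function of the Hermite polynomials gives $\sum_ky^k\Eb H_k(N)/\sqrt{k!}=e^{\rho y^2/2}$. Hence the odd coefficients vanish, $\langle1,\phi_{2l}\rangle^2=\sqrt{1-\rho^2}\binom{2l}l(\rho/2)^{2l}$, and
$$\sum_k\langle1,\phi_k\rangle^2e^{\tau bk}=\Big(\frac{1-\rho^2}{1-\rho^2e^{2\tau b}}\Big)^{1/2}.$$
Now $\theta\kappa^2=b\sum_{i\ge1}e^{-2bi}$ and $e^x-1-x\le x^2e^{|x|}/2$. For $|\tau|\le1/4$ we get
$$\ln\sum_k\langle1,\phi_k\rangle^2e^{\tau a_k}=\sum_{i\ge1}\frac{e^{-2bi}}{2i}(e^{2\tau bi}-1-2\tau bi)\le\tau^2b\sum_{i\ge1}bi\,e^{-3bi/2}\le\tau^2b\kappa,$$
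and $b\kappa\le2U$ by \eqref{elem}. The second bound follows from $\theta u\le1/2$ and from $\int e^{x(z^2-1)}d\gamma\le e^{2x^2}$ for $|x|\le1/4$.\hfill$\square$

\subsubsection{Proof of Lemma \ref{prof}}
Let $f$ be one of the functions $g$, $\theta u$ and $b^2u$. We have $w(b)\asymp b^2$ near zero. Moreover $w(b)\le b$ in case (R), and $w(b)\sim e^b$ at infinity in case (F). In both cases,
$$0\le f(w^{-1}(y))\le C\,\frac{1+\ln^2y}{1+y},\qquad y>0.$$
Put $N=x_0\ln n$, so that $N^{-1}\sum_jf(b_j)=\int_0^{D/N}f(b_{\lceil Nx\rceil})\,dx$ with $D/N\to\infty$. By {\bf H1} and \eqref{level}, $w(b_{\lceil Nx\rceil})\to x^\alpha$. Fix $\alpha'\in(1,\alpha)$. Potter's bounds \citep[Theorem 1.5.6]{BGT} give $w(b_{\lceil Nx\rceil})\ge c\min(x^{\alpha+1},x^{\alpha'})$ for some $c>0$. Dominated convergence therefore applies, and
$$\frac1N\sum_jf(b_j)\to\int_0^\infty f(w^{-1}(x^\alpha))\,dx=\int_0^\infty f\,d(w^{1/\alpha})\in(0,\infty).$$
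For $f=g$, an integration by parts and \eqref{elem} show that the limit is $\int_0^\infty bu\,w^{1/\alpha}db=M_\alpha$. In case (R), a second integration by parts gives
$$I_\alpha=-\int_0^\infty\theta^{1+1/\alpha}u'\,db=(\alpha+1)\int_0^\infty\theta u\,d(\theta^{1/\alpha}).$$
This proves the first part.

The left-hand side of \eqref{tn} decreases with $t_n$. By the first part, $t_n$ eventually lies between $\lambda((1+\delta)\ln n/M_\alpha)$ and $\lambda((1-\delta)\ln n/M_\alpha)$, for each $\delta\in(0,1)$. Thus $t_n\sim\lambda(\ln n/M_\alpha)$. Before rounding, all the $b_j$ exceed a constant multiple of $\sqrt{t_n}$. Since $0<(\ln w)'\le1+2/b$ and $D_n\sqrt{t_n}\to\infty$, rounding preserves \eqref{level}. The argument is unchanged for the $\widehat\lambda_j$.\hfill$\square$

\subsubsection{Proof of Lemma \ref{key}}
Let $y_0=e^{-s}$. We first construct a polynomial $q(y)=\sum_iq_iy^i$, divisible by $(1-y)^m$, such that
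\begin{equation}\label{poly}
q\ge1\ \text{ on }[0,y_0],\qquad q(y)^2\le(1+\delta)\frac{1-y}{1-y_0}\ \text{ on }[0,1].
\end{equation}
Choose $\eta\in(0,1)$ and $y_1\in(y_0,1)$ with $(1+2\eta)^2(1-y_0)\le(1+\delta)(1-y_1)$. Let $\psi$ be the continuous function that equals $1+\eta$ on $[0,y_0]$, vanishes on $[y_1,1]$ and is linear in between. Weierstrass' theorem, applied to $\psi(y)/(1-y)^m$, gives a multiple $q$ of $(1-y)^m$ with $|q-\psi|\le\eta(1-y)^m$ on $[0,1]$. It satisfies \eqref{poly}. Below, $C$ depends only on $s$, $m$ and $q$.

Let $\tau=s/U$ and $\Omega_i=\exp\{-\int_0^{i\tau}V(Z_v)\,dv\}$. Writing $\Eb_z$ for the expectation given $Z_0=z$, define
$$PF(z)=\Eb_zF(Z_\tau),\qquad QF(z)=\Eb_z\{\Omega_1F(Z_\tau)\}.$$
The operator $P=e^{-\tau\cal L}$ is self-adjoint with spectrum in $[0,1]$, and $2\langle F,(1-P)F\rangle=\Delta_2^2$. The Feynman--Kac operator $Q$ is bounded on $L^2(\gamma)$, because $V\ge-U$. By It\^o's formula and Lemma \ref{ident}(ii), $Q\phi_k=e^{-\tau a_k}\phi_k$. For $k\notin\Lambda$ this eigenvalue lies in $[0,y_0]$. Hence \eqref{poly} gives
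\begin{equation}\label{two}
\|F-\Pi F\|_2\le\|q(Q)F\|_2,\qquad\|q(P)F\|_2^2\le\frac{(1+\delta)\Delta_2^2}{2(1-e^{-s})}.
\end{equation}
By the Markov property, $Q^iF(z)=\Eb_z\{\Omega_iF(Z_{i\tau})\}$. Since $\sum_iq_i=q(1)=0$,
\begin{equation}\label{dec}
q(Q)F(z)=q(P)F(z)+F(z)\,\{q(Q)1\}(z)+\sum_iq_i\,\Eb_z\big[(\Omega_i-1)\{F(Z_{i\tau})-F(Z_0)\}\big].
\end{equation}

It remains to bound the last two terms. Let $T$ be a random variable with $\Eb e^{xT}\le e^{2x^2U}$ for $|x|\le1/4$. If $U\ge16$, then $\Eb e^{|T|/\sqrt U}\le2e^2$. For fixed $p,p'>0$ and $U$ large enough, it follows that
\begin{equation}\label{mom}
\Eb\big\{|T/U|^pe^{p'|T|/U}\big\}\le C_pU^{-p/2}.
\end{equation}
By Lemma \ref{ident}(iii), this applies to $T=a_k$, when $k$ is drawn with probabilities $\langle1,\phi_k\rangle^2$. As $|q(e^{-x})|\le C|x|^me^{C|x|}$ on $\R$, we obtain
$$\|q(Q)1\|_2^2=\sum_k\langle1,\phi_k\rangle^2q(e^{-sa_k/U})^2\le CU^{-m}.$$
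Inequality \eqref{mom} also applies to $T=V(Z_0)$. The function $x^4e^{4|x|}$ is convex and dominates $(e^{-x}-1)^4$. By Jensen's inequality and stationarity, for $i\le\deg q$,
$$\Eb(\Omega_i-1)^4\le\Eb\big\{(i\tau V(Z_0))^4e^{4i\tau|V(Z_0)|}\big\}\le CU^{-2}.$$
Finally, the $L^4$ norm of $F(Z_{i\tau})-F(Z_0)$ is at most $i\Delta_4$. By the Cauchy--Schwarz inequality, the last term of \eqref{dec} has norm at most $CU^{-1/2}\Delta_4$. The lemma follows from \eqref{two} and \eqref{dec}.\hfill$\square$

\subsubsection{Proof of Lemma \ref{bias}}
Fix $s,\delta>0$ and $m>\alpha+2$, and let $\tau=s/U$. By Lemma \ref{prof}, $U\asymp\ln n$, so that $U^{-m}=o(v_n)$.

\emph{Case (R).} By \eqref{level}, $\bar t:=\max_j\theta_j\lambda_j\sim t_n$. The Gaussian vectors $Z^\pm=(Z_\tau\pm Z_0)/2$ are independent. The coordinates of $Z^-$ are independent, with variances $(1-e^{-\theta_j\tau})/2\le\theta_j\tau/2$. Given $Z^+$, the increment
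$$F(Z_\tau)-F(Z_0)=F(Z^++Z^-)-F(Z^+-Z^-)$$
is therefore an odd function of a standard Gaussian vector, with Lipschitz constant at most $L(2\tau\bar t)^{1/2}$. Being odd, it is centered. The Gaussian Poincar\'e and concentration inequalities give $\Delta_2^2\le2L^2\tau\bar t$ and $\Delta_4^2\le CL^2\tau\bar t$. Lemma \ref{key} then yields
$$\|F-\Pi F\|_2^2\le(1+\delta)\frac s{1-e^{-s}}\,\frac{L^2t_n}U\,[1+o(1)].$$
By Lemma \ref{prof}, $L^2t_n/U\sim v_n$. We conclude by letting $s$ and $\delta$ tend to zero.

\emph{Case (F).} Here $\lambda_j=t_nu_j[1+o(1)]$ uniformly in $j$. Let $R^2=\sum_j\lambda_j(Z_{\tau,j}-Z_{0,j})^2$. Then
$$\Eb R^2\le2\tau\sum_j\theta_j\lambda_j=2st_n[1+o(1)],\qquad\Eb R^4\le3(\Eb R^2)^2.$$
Since $|F(Z_\tau)-F(Z_0)|\le LR^\beta$, Jensen's inequality gives $\Delta_2^2\le L^2(2st_n)^\beta[1+o(1)]$ and $\Delta_4^2=O(t_n^\beta)$. By Lemma \ref{key},
$$\|F-\Pi F\|_2^2\le(1+\delta)\frac{(2s)^\beta}{2(1-e^{-s})}\,L^2t_n^\beta\,[1+o(1)].$$
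We take the infimum over $s$ and $\delta$, and use $c_\beta L^2t_n^\beta\sim v_n$.

All these bounds are uniform in $r$. They use only the orthonormality of the $e_j$ and Lemma \ref{prof}, so they also hold for $(\widehat\lambda_j,\widehat e_j)$.\hfill$\square$

\subsection{Proof of the lower bound in Theorem \ref{thR}}\label{lowR}
The following choice serves in both cases (R) and (F). Fix $\delta>0$ and take the profile
\begin{equation}\label{hard}
w(b_j)=t/\lambda_j\quad(j\le D_n),\qquad t=\lambda\big((1+2\delta)\ln n/M_\alpha\big)\sim(1+2\delta)^{-\alpha}t_n.
\end{equation}
Draw $k$ with probabilities $\mu_k$. By \eqref{logmu} and Lemma \ref{prof}, $-\ln\mu_k$ has mean $S\sim(1+2\delta)\ln n$ and variance $\sum_jb_j^2u_j=O(\ln n)$. By Chebyshev's inequality, there are finite sets ${\cal K}\subset{\mathbb N}^D$ such that
\begin{equation}\label{flat}
\max_{k\in\cal K}\mu_k\le n^{-1-\delta},\qquad\sum_{k\in\cal K}\mu_k\to1.
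\end{equation}

Consider now case (R). Let $\omega_j=u_j/\lambda_j=\theta_ju_j/t$. By \eqref{elem},
\begin{equation}\label{omega}
T:=\sum_j\omega_j=\frac Ut,\qquad\omega_*:=\max_j\omega_j\le\frac T{2U}.
\end{equation}
Let $G$ be a centered stationary Gaussian field on $\R^D$, with smooth paths and covariance $\exp\{-\frac12\sum_j\omega_j(x_j-x'_j)^2\}$. We view it as a function on $\cal E$ through the $1$-Lipschitz map $x=(\langle\chi,e_j\rangle)_{j\le D}$. By Lemma \ref{ident}(i),
$$G=\sum_k\sqrt{\mu_k}\,\zeta_k\,\phi_k\circ\xi\quad\text{in }L^2(\Pb_\X),$$
with independent standard normal coefficients $\zeta_k$. Put $A=U^{1/8}$, and denote mutual information by $\mathsf I$.

\begin{lem}\label{lip}
There is a random function $\widetilde G$, determined by $G$, which is bounded by $A$, is $(1+\delta)\sqrt T$-Lipschitz, and satisfies $\Eb\|\widetilde G-G\|_2^2\to0$.
\end{lem}

\begin{lem}\label{info}
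For every random element $\widehat G$ of $L^2(\Pb_\X)$,
$$\Eb\|\widehat G-G\|_2^2\ge\sum_{k\in\cal K}\mu_k-2n^{-1-\delta}\,\mathsf I(G;\widehat G).$$
\end{lem}

Let $a=L/\{(1+2\delta)\sqrt T\}$ and $f=a\widetilde G$. By Lemma \ref{prof},
\begin{equation}\label{amp}
a^2\sim(1+2\delta)^{-\alpha-3}v_n.
\end{equation}
In particular $aA\to0$, and $f\in\Hc_1(\R)$ for $n$ large.

Noise-free values of $f$ could carry unlimited information on $G$, so we blur them by a small linear term. Let $N_1,\dots,N_{2n}$ be standard normal variables, independent of each other and of everything else, and set
$$\nu(\chi)=\frac1n\sum_{j=1}^{2n}N_j\langle\chi,e_j\rangle.$$
Let $r$ be $f+\nu$ truncated to $[-B,B]$, and generate the sample from this random operator. By Markov's inequality, the Lipschitz constant of $\nu$ exceeds $n^{-1/4}$ with probability at most $2n^{-1/2}$. Outside this event, $r\in\Hc_1(\R)$ for $n$ large. Moreover $\Eb\|r-f\|_2^2\le\Eb\|\nu\|_2^2\le n^{-2}\tr\Gamma$.

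Given the covariates, the responses depend on $G$ only through $(f(\X_i)+\nu(\X_i))_{i\le n}$. The vector $(\nu(\X_i))_{i\le n}$ is then Gaussian and independent of $G$. Its covariance satisfies $\Sigma\succeq n^{-2}\lambda_{2n}\Xi\Xi^\top$, where the $n\times2n$ matrix of scores $\Xi$ has independent standard normal entries. The conditional covariance $\Sigma'$ of $(f(\X_i))_{i\le n}$ has norm at most $nB^2$. Since the Gaussian law maximizes entropy for a given covariance,
$$\mathsf I(G;\text{sample})\le\frac12\Eb\ln\det(\mathrm{Id}+\Sigma^{-1}\Sigma')\le\frac n2\ln\big(1+B^2\,\Eb\tr\Sigma^{-1}\big)=O(n\ln n).$$
The second step uses the concavity of the logarithm. The last uses the mean of the inverse Wishart law, $\Eb\tr(\Xi\Xi^\top)^{-1}=n/(n-1)$.

Let $\widehat r$ be any estimator. Truncation can only improve it, so we assume $|\widehat r|\le B$. Lemma \ref{info}, with $\widehat G=\widehat r/a$, gives $\Eb\|\widehat r-aG\|_2^2\ge a^2[1-o(1)]$, uniformly in $\widehat r$. By Lemma \ref{lip}, $\Eb\|r-aG\|_2^2=o(a^2)$. Hence
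$$a^2[1-o(1)]\le\Eb\|\widehat r-r\|_2^2\le\sup_{r'\in\Hc_1(\R)}\MSPE(\widehat r,r')+8B^2n^{-1/2}.$$
The lower bound follows from \eqref{amp}, since $\delta$ is arbitrary.\hfill$\square$

\subsubsection{Proof of Lemma \ref{lip}}
Let $\ell=2A/\sqrt T$, and consider the random closed set
$${\cal G}=\Big\{x\in\R^D:\ \sup_{|v|\le\ell}|\nabla G(x+v)|\le(1+\delta)\sqrt T\Big\}.$$
By stationarity, $\Pb(x\notin{\cal G})$ does not depend on $x$. We bound it at $x=0$.

Let $\eta,\eta'$ be independent vectors with law ${\cal N}(0,\mathrm{diag}(\omega_j))$. This is both the spectral measure of $G$ and the law of $\nabla G(0)$. By \eqref{omega}, $|\nabla G(0)|^2$ has mean $T$ and variance $2\sum_j\omega_j^2\le T^2/U$. Therefore
\begin{equation}\label{grad}
\Pb\big(|\nabla G(0)|>(1+\delta/2)\sqrt T\big)=O(1/U).
\end{equation}
For $|v|\le\ell$ and $|y|\le1$, let $\Psi(v,y)=\langle\nabla G(v)-\nabla G(0),y\rangle$. The spectral representation gives
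\begin{align*}
\Eb\{\Psi(v,y)-\Psi(v',y')\}^2&=\Eb\big|\langle\eta,y-y'\rangle(e^{\mathrm i\langle\eta,v\rangle}-1)+\langle\eta,y'\rangle(e^{\mathrm i\langle\eta,v\rangle}-e^{\mathrm i\langle\eta,v'\rangle})\big|^2\\
&\le2\Eb\{\langle\eta,y-y'\rangle^2\langle\eta,v\rangle^2\}+2\Eb\{\langle\eta,y'\rangle^2\langle\eta,v-v'\rangle^2\}\\
&\le6\omega_*\big\{\ell^2\,\Eb\langle\eta,y-y'\rangle^2+\Eb\langle\eta,v-v'\rangle^2\big\}.
\end{align*}
The last line is the variance of an increment of the process $\sqrt{6\omega_*}\{\ell\langle\eta,y\rangle+\langle\eta',v\rangle\}$. By the Sudakov--Fernique inequality, a centered Gaussian process with smaller increments has a smaller expected supremum \citep[Theorem 2.2.3]{AT}. Thus
$$\Eb\sup_{|v|\le\ell}|\nabla G(v)-\nabla G(0)|\le2\ell\sqrt{6\omega_*T}\le4A\sqrt{3T/U}.$$
With \eqref{grad} and Markov's inequality, this gives $\Pb(0\notin{\cal G})=O(A/\sqrt U)$.

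Let $G_A$ be $G$ truncated to $[-A,A]$. Its restriction to $\cal G$ is $(1+\delta)\sqrt T$-Lipschitz. For two points at distance at most $\ell$, this follows from the mean value theorem. For more distant points, the difference of the values is at most $2A=\ell\sqrt T$. The extension of \citet{McS},
$$\widetilde G(x)=\min\Big[A,\ \inf_{x'\in\cal G}\big\{G_A(x')+(1+\delta)\sqrt T|x-x'|\big\}\Big],$$
has the same Lipschitz bound, is bounded by $A$, and equals $G_A$ on $\cal G$. Finally, for every $x$,
$$\Eb\{\widetilde G(x)-G(x)\}^2\le8A^2\,\Pb(0\notin{\cal G})+2\Eb(|G(0)|-A)_+^2.$$
This tends to zero, because $A\to\infty$ and $A^3/\sqrt U=U^{-1/8}\to0$.\hfill$\square$

\subsubsection{Proof of Lemma \ref{info}}
This is Shannon's rate-distortion argument \citep[Chapter 10]{CT}. Let $\sqrt{\mu_k}\,\widehat\zeta_k$ be the coefficient of $\widehat G$ on $\phi_k\circ\xi$, and let $\mathsf I_k=\mathsf I(\zeta_k;\widehat G)$. The $\zeta_k$ are independent, so $\sum_{k\in\cal K}\mathsf I_k\le\mathsf I(G;\widehat G)$. Each is standard normal, so $\Eb(\widehat\zeta_k-\zeta_k)^2\ge e^{-2\mathsf I_k}\ge1-2\mathsf I_k$. We multiply by $\mu_k$, sum over $\cal K$, and use Bessel's inequality and \eqref{flat}.\hfill$\square$

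\subsection{Proof of the lower bound in Theorem \ref{thF}}
Take the profile \eqref{hard}, for which $u_j=\lambda_j/t$, and the set $\cal K$ of \eqref{flat}. Identify $\R^{\cal K}$ with a subspace of $\Y$, and let $\Phi(\chi)=(\sqrt{\mu_k}\,\phi_k(\xi(\chi)))_{k\in\cal K}$. By Lemma \ref{ident}(i), $|\Phi|\le1$ and
$$|\Phi(\chi)-\Phi(\chi')|^2\le2\big\{1-e^{-\|\chi-\chi'\|^2/(2t)}\big\}\le\frac{\|\chi-\chi'\|^{2\beta}}{c_\beta t^\beta}.$$
Put $a^2=c_\beta L^2t^\beta$. For $n$ large, $r_O:=aO\Phi$ belongs to $\Hc_\beta(\Y)$ for every orthogonal matrix $O$.

Draw $O$ from the Haar measure. Given the covariates, let $P_0$ be the orthogonal projection on the span of $\Phi(\X_1),\dots,\Phi(\X_n)$. The matrix $O'=O(2P_0-\mathrm{Id})$ is again Haar distributed, and $r_{O'}$ produces the same responses as $r_O$. For any estimator $\widehat r$, the parallelogram inequality then gives
$$\Eb\|\widehat r-r_O\|_2^2\ge\frac14\Eb\|r_O-r_{O'}\|_2^2=a^2\,\Eb|(\mathrm{Id}-P_0)\Phi(\X)|^2\ge a^2\Big(\sum_{k\in\cal K}\mu_k-n^{-\delta}\Big).$$
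The last step is the eigenvalue bound of \citet{MW}: the second moment matrix of $\Phi(\X)$ is $\mathrm{diag}(\mu_k)$, and $P_0$ has rank at most $n$. We conclude by \eqref{flat}, since $a^2\sim(1+2\delta)^{-\alpha\beta}v_n$ and $\delta$ is arbitrary.\hfill$\square$

\subsection{Proof of Theorem \ref{thU}}
Only the upper bound remains to be shown. In Hilbert--Schmidt norm, $\Eb\|\widehat\Gamma-\Gamma\|_{HS}^2\le\Eb\|\X\|^4/m_n$. The event $\|\widehat\Gamma-\Gamma\|_{HS}\le\delta_n:=m_n^{-1/4}$ therefore fails with negligible probability. The loss is at most $(B+\ln n)^2$, so we may condition on a pilot sample in this event. The estimates below hold along every sequence of such pilot samples, hence uniformly.

The number $\delta_n$ tends to zero faster than any power of $1/D_n$. By Weyl's inequality, $\max_{j\le D}|\widehat\lambda_j/\lambda_j-1|\le\delta_n/\lambda_D\to0$. Let $\widehat\xi$ denote the estimated scores, and put
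$$F(z)=r\Big(\sum_{j\le D}\widehat\lambda_j^{1/2}z_j\widehat e_j\Big),\qquad\overline F(z)=\Eb\{Y\,|\,\widehat\xi(\X)=z\}.$$
Both functions are bounded by $B$. The vector $\widehat\xi(\X)$ has law ${\cal N}(0,\Sigma)$ with $\|\Sigma-\mathrm{Id}\|_{HS}\le\delta_n/\widehat\lambda_D$. If $p$ is its density with respect to $\gamma$, then
$$\|p-1\|_2^2=\det\{\mathrm{Id}-(\Sigma-\mathrm{Id})^2\}^{-1/2}-1$$
is negligible. So is
\begin{equation}\label{res}
\Eb|r(\X)-F(\widehat\xi(\X))|^2\le L^2\Big(\tr\Gamma-\sum_{j\le D}\langle\Gamma\widehat e_j,\widehat e_j\rangle\Big)^\beta\le L^2\Big(\sum_{j>D}\lambda_j+2D\delta_n\Big)^\beta.
\end{equation}
By Jensen's inequality, \eqref{res} also bounds $\int|\overline F-F|^2p\,d\gamma$. Removing the factor $p$ costs at most $4B^2\|p-1\|_2$, so $\|\overline F-F\|_2$ is negligible in $L^2(\gamma)$.

Let ${\cal T}=\{z:\sum_{k\in\Lambda}\phi_k(z)^2\le ne^{-\frac12\sqrt{\ln n}}\}$. Markov's inequality gives $\gamma({\cal T}^c)\le e^{-\frac12\sqrt{\ln n}}$. Write \eqref{plug} as $\widehat F(\widehat\xi(\chi))$. The mean of $\widehat F$ is $\Pi(\overline Fp\mathds 1_{\cal T})$. Its distance to $\Pi F$ in $L^2(\gamma)$ is at most
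$$B\|p-1\|_2+B\gamma({\cal T}^c)^{1/2}+\|\overline F-F\|_2,$$
and the integrated variance of $\widehat F$ is at most $(B^2+\sigma^2)ne^{-\frac12\sqrt{\ln n}}/(n-m_n)$. Both are negligible, so Lemma \ref{bias} gives $\Eb\|\widehat F-F\|_2^2\le v_n[1+o(1)]$.

When $\ln n\ge B$, the projection on the ball does not increase this error. After the projection, replacing $\gamma$ by $p\gamma$ costs at most $(B+\ln n)^2\|p-1\|_2$. The theorem follows with \eqref{res}.\hfill$\square$

\subsection{Proof of Corollary \ref{width}}
The projection $\Pi_n$ has rank at most $ne^{-\sqrt{\ln n}}$. For $n$ large, the ball of radius $B$ in its range therefore has a $1/n$-net with at most $2^n$ points. Both upper bounds follow from \eqref{approx}.

For the lower bounds, take $f=a\widetilde G\in\Hc_1(\R)$ as in Subsection \ref{lowR}, so that $\Eb\|f-aG\|_2^2=o(a^2)$. If $P_0$ is an orthogonal projection of rank $n$ in $L^2(\Pb_\X)$, then by \eqref{flat}
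$$\Eb\|G-P_0G\|_2^2\ge\sum_{k\in\cal K}\mu_k\big(1-\|P_0(\phi_k\circ\xi)\|_2^2\big)\ge1-o(1).$$
If $\widehat f$ is the nearest point to $f$ among $2^n$ given functions, then $\mathsf I(G;\widehat f)\le n\ln2$, and Lemma \ref{info} gives $\Eb\|\widehat f-aG\|_2^2\ge a^2[1-o(1)]$. Hence $d_n^2$ and $\epsilon_n^2$ are at least $a^2[1-o(1)]$, and we conclude by \eqref{amp}.\hfill$\square$

\subsection{Proof of Proposition \ref{pos}}
Let $R$ be the maximal risk and $d=\lceil32\ln n\rceil$. Let $\xi,\xi^1,\dots,\xi^n$ be the vectors of the first $d$ scores of $\X,\X_1,\dots,\X_n$. For $y\in\R^d$, the functions $\cos\langle y,\xi\rangle$ and $\sin\langle y,\xi\rangle$ belong to $\Hc_1(\R)$ after division by $\{B^{-2}+|y|^2/(L^2\lambda_d)\}^{1/2}$. The risk dominates the mean squared conditional bias, so
$$\Eb\Big|1-\sum_{i=1}^nW_i\,e^{\mathrm i\langle y,\xi^i-\xi\rangle}\Big|^2\le2R\Big(\frac1{B^2}+\frac{|y|^2}{L^2\lambda_d}\Big).$$
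Averaging over $y\sim{\cal N}(0,d^{-1}\mathrm{Id})$ and using Jensen's inequality, we get
$$\Eb\Big(1-\sum_{i=1}^nW_i\,e^{-|\xi^i-\xi|^2/(2d)}\Big)^2\le2R\Big(\frac1{B^2}+\frac1{L^2\lambda_d}\Big).$$
Each $|\xi^i-\xi|^2/2$ is chi-square with $d$ degrees of freedom, so $\Pb(|\xi^i-\xi|^2<d)\le e^{-d/16}\le n^{-2}$. The left-hand side is thus at least $(1-e^{-1/2})^2(1-1/n)$. Since $\lambda_d\asymp\lambda(\ln n)\to0$, the result follows.\hfill$\square$

\end{document}
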